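# Random Features Models with Convex Regularization: How Many Trained Weights Can a Scalar Model Describe?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bosch, Panahi, Özçelikkale and Dubhashi showed that the $m$ trained weights of a regularized least squares random features model behave, under smooth averaged test functions, like independent outputs of a scalar proximal map. We determine how far this description extends when the label noise is Gaussian. For the elastic net we prove a lower bound: for every $2\le k\le m$ and $\zeta>0$, some $k$ of the weights are at total variation distance at least $c_\zeta(k/m)^{1+\zeta}$ from every product law. Conversely, for every separable strongly convex regularizer, any $k$ weights are within $C\sqrt{k/m}$ of the scalar model, and the entire weight vector is contiguous to it. The scalar model therefore passes all tests on $k$ weights exactly when $k=o(m)$. Both bounds concern the original, non-Gaussian features. The obstruction is a repulsion between active neurons, whose strength we compute.

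## 1 Introduction

Precise asymptotic analysis replaces a high-dimensional learning problem by a scalar one. For random features (RF) regression with a separable convex regularizer, Bosch et al. [1] do this in two steps. They replace the features by a Gaussian surrogate, and then apply the convex Gaussian min max theorem (CGMT) twice. Besides learning curves, this produces a random vector $\Theta$ with independent coordinates that stands in for the trained weights $\hat\theta$. They prove that $\frac1m h(\hat\theta)-\frac1m h(\Theta)\to0$ for a family of smooth separable test functions $h$.

One would like to use $\Theta$ for more than this. Its fluctuations would give error bars, its extremes would describe the largest weights, and its zeros would describe the pruned network. Smooth averages give none of these. For this reason, [1] treats the number of zero weights through a smoothed "effective sparsity". We ask how large the family of test functions can be made.

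**Contributions:** Our first contribution is a lower bound. For every elastic net, every admissible activation and all aspect ratios, a constant fraction of the trained weights can be distinguished from every vector with independent coordinates. No recalibration of the scalar model repairs this. Our second contribution shows that the threshold is sharp. Any $o(m)$ weights follow the scalar model in total variation, and any event of vanishing probability for $\Theta$ has vanishing probability for $\hat\theta$. This holds for all separable strongly convex regularizers, smooth or not. The proofs use neither the CGMT nor a Gaussian surrogate.

## 2 Related Works

For Gaussian designs, the empirical distribution of the LASSO was identified in [2, 3]. It was extended to independent non-Gaussian entries in [4]. Universality of the training and generalization errors of RF models is due to [5, 6], and [1] adds nonsmooth regularizers and test functions. The recent work [7] treats dependent non-Gaussian features with nonsmooth penalties. It obtains prediction moments and score laws, and leaves support statistics open. Limit laws for individual linear functionals appear in [8, 9]. These results concern averages or finitely many directions. We know of no earlier total variation bound, upper or lower, for a growing block of RF weights.

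The analogous question for particle systems is that of the size of chaos. The threshold $k=o(m)$ is classical on the sphere [10], and mean field Gibbs measures are treated in [11, 12]. There the joint density is explicit and has mean field form. The law of $\hat\theta$ is instead a mixture over a nonlinear random design.

We borrow several ideas. Changing variables from the noise to the optimality conditions is the basis of estimator augmentation [13], and is related to the Kac–Rice approach of [14]. We use Stein kernels [15], whose connection with entropy is developed in [16]. The conditional identities and the averaging argument follow ideas of Chatterjee [17, 18]. Leave-one-out estimates follow [19], and integration by parts in the noise follows [20].

## 3 Random Features Model

Let $z_1,\dots,z_n$ and $w_1,\dots,w_m$ be independent $\mathcal N(0,I_d)$ vectors, forming the rows of $Z$ and $W$. The feature matrix is $X_{ij}=\sigma(w_j^Tz_i/\sqrt d)$. As in [1], the labels and the trained weights are

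$$
\mathbf y=\frac{X\theta^*}{\sqrt m}+\epsilon,\qquad 
\hat\theta=\arg\min_\theta\ \frac1{2n}\Big\|\mathbf y-\frac{X\theta}{\sqrt m}\Big\|^2+\frac1m\sum_{j=1}^m r(\theta_j).
$$

Write $\gamma=m/n$ and $\eta=n/d$. With $\phi\sim\mathcal N(0,1)$, put $\rho_1=\mathbb E[\phi\sigma(\phi)]$ and $\rho_*^2=\mathbb E[\sigma(\phi)^2]-\rho_1^2$. The law of $\hat\theta$ is taken over $Z$, $W$ and $\epsilon$.

We normalize the noise variance $\sigma_\epsilon^2$ to one. This is done by dividing $\epsilon$ and $\theta^*$ by $\sigma_\epsilon$ and replacing $r(t)$ by $r(\sigma_\epsilon t)/\sigma_\epsilon^2$.

## 4 Main Results

### 4.1 Overview of Main Results

For $a,b>0$ and independent standard Gaussians $\phi_j$, define

$$
\Theta_j=\operatorname{prox}_{r/(\gamma b)}\Big(\theta_j^*+\frac{\sqrt a}{b}\phi_j\Big),\qquad
\chi=\frac1{m\sqrt a}\sum_j\mathbb E[\phi_j\Theta_j],\qquad
q=\frac1m\sum_j\mathbb E(\Theta_j-\theta_j^*)^2,
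$$

where $\operatorname{prox}_f(y)=\arg\min_t\{f(t)+(t-y)^2/2\}$. Let $\pi$ be the limiting spectral law of $\rho_1^2ZZ^T/d+\rho_*^2I$, an affine image of the Marchenko–Pastur law. The *scalar model* is $\Theta$ with $(a,b)$ chosen to solve

$$
a=\frac1\gamma\int\frac{\kappa(1+q\kappa)}{(1+\chi\kappa)^2}\,d\pi(\kappa),\qquad
b=\frac1\gamma\int\frac{\kappa}{1+\chi\kappa}\,d\pi(\kappa).\tag{1}
$$

The solution exists and is unique (Lemma 7). Appendix E shows that (1) follows from stationarity of the four-dimensional problem of [1]. Thus $\Theta$ is the vector called $\hat\theta_3$ there. We study

$$
D_k=\max_{|S|=k}d_{\rm TV}\big(\hat\theta_S,\Theta_S\big),
$$

the largest error in expectation over all measurable test functions of $k$ weights with values in $[0,1]$.

**Theorem 1 (informal statement of the main results).** *For every separable strongly convex regularizer, $D_k\to0$ when $k=o(m)$. For the elastic net, $D_k\to0$ if and only if $k=o(m)$, and no other product law has a larger range of validity.*

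**Discussion of Main Result:** The conclusion of [1] extends to every statement that holds for $\Theta$ with probability tending to one. It does not extend to the probabilities of all events. The two bounds together also show that a counterexample cannot come from a law of large numbers or from a rare event. It must be found at the scale of the fluctuations.

### 4.2 Assumptions

- **A1.** The function $r:\mathbb R\to\mathbb R$ is $\mu$-strongly convex, with $\mu>0$.
- **A2.** The noise $\epsilon\sim\mathcal N(0,I_n)$ is independent of $Z$ and $W$.
- **A3.** The ratios $\gamma$ and $\eta$ are fixed as the dimensions grow.
- **A4.** The vector $\theta^*$ is deterministic, and $\|\theta^*\|_\infty$ is bounded uniformly in $m$.
- **A5.** The activation is odd and nonlinear, with bounded first, second and third derivatives.

Assumptions A2 and A4 are stronger than their counterparts in [1]. Nonlinearity means that $\rho_*>0$. Constants $c,C$ depend only on the quantities fixed in the hypotheses.

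### 4.3 Lower Bound

**Theorem 2.** *Let A2–A5 hold, let $r(t)=\lambda|t|+\frac\alpha2t^2$ with $\lambda,\alpha>0$, and suppose $\liminf\|\theta^*\|^2/m>0$. For every $\zeta>0$ there is $c_\zeta>0$ with the following property. For all large $m$ and every $2\le k\le m$, some set $S$ of size $k$ satisfies*

$$
d_{\rm TV}\big(\operatorname{Law}(\hat\theta_S),Q\big)\ge c_\zeta\,(k/m)^{1+\zeta}
$$

*for every product probability measure $Q$ on $\mathbb R^S$.*

#### 4.3.1 Proof Sketch of Theorem 2

We treat the training residual as the independent variable in place of the noise. The Jacobian of this change of variables is a determinant over the active neurons, and it makes them repel. Three other interactions have the same order, so we construct a test function orthogonal to all three. The non-Gaussian corrections could also have this order, and we show that they cancel because $\sigma$ is odd. What remains is the covariance identity of Theorem 4, which independent weights cannot satisfy. The full proof is in Appendix D.

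### 4.4 Universality in Total Variation

**Theorem 3.** *Let A1–A5 hold. Then $D_k\le C\sqrt{k/m}$ for $1\le k\le m$. Moreover, for every Borel set $B\subset\mathbb R^m$ and every $0<\varepsilon<1$,*

$$
\mathbb P(\Theta\in B)\le\varepsilon\quad\Longrightarrow\quad
\mathbb P(\hat\theta\in B)\le\frac Cm+\frac C{\log(1/\varepsilon)}.
$$

Chebyshev's inequality for $\Theta$ now gives a rate for test functions with no regularity.

**Corollary 1.** *Under A1–A5, if the $h_j$ are Borel functions with $\sum_j\operatorname{Var}h_j(\Theta_j)=O(m)$, then*

$$
\frac1m\sum_jh_j(\hat\theta_j)=\frac1m\sum_j\mathbb Eh_j(\Theta_j)+O_{\mathbb P}(m^{-1/2}).
$$

#### 4.4.1 Proof Sketch of Theorem 3

Condition on the inputs, the residual and all neurons except one. This fixes every other trained weight, and the remaining neuron has an explicit density. Two integrations by parts give an approximate Gaussian Stein identity with error $O(m^{-1/2})$. Averaging these identities shows that their random parameters solve (1) to the same accuracy. Each coordinate then contributes $O(1/m)$ to a truncated log likelihood ratio, and the contributions add. The full proof is in Appendices B and C.

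## 5 Elastic Net Regularization

Put $\lambda'=\lambda/\gamma$ and $\alpha'=\alpha/\gamma$. The scalar model is a soft threshold:

$$
\Theta_j=\frac{\operatorname{soft}(b\theta_j^*+\sqrt a\,\phi_j;\ \lambda')}{\alpha'+b}.
$$

Let $\iota_j=\mathbf 1\{\hat\theta_j\ne0\}$, and let $N=\sum_j\iota_j$ be the size of the pruned network. Theorem 3 gives

$$
N=\sum_j\mathbb P(\Theta_j\ne0)+O_{\mathbb P}(\sqrt m),\qquad
\|\hat\theta\|_\infty=\frac{\sqrt{2a\log m}}{\alpha'+b}+O_{\mathbb P}(1).
$$

In particular, the effective sparsity of [1] is the true limiting sparsity.

The next theorem describes the dependence that the scalar model misses. Define

$$
b_*=\frac1\gamma\int\frac{\kappa^2}{(1+\chi\kappa)^2}\,d\pi(\kappa),\qquad
\vartheta=\frac{b_*}{(\alpha'+b)(\alpha'+b-\chi b_*)}.
$$

Since $0\le\chi\le1/\alpha'$ and $\chi b_*\le b$, we have $c\le\vartheta\le C$.

**Theorem 4.** *Let A2–A5 hold, let $\lambda,\alpha>0$, and fix $c_0>0$. There are uniformly bounded functions $f_j$ such that, uniformly over all $j$ with $|\theta_j^*|\ge c_0$,*

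$$
\operatorname{Cov}\big(f_j(\hat\theta_j),\,N-\iota_j\big)=-\vartheta\,\frac{\operatorname{Var}N}{m}+o(1).
$$

For the scalar model, the left side would be zero and the right side would be bounded away from zero.

## 6 Conclusion

The scalar model of [1] describes $k$ elastic net weights in total variation exactly when $k=o(m)$. For the whole vector, contiguity holds and total variation convergence fails. Although the threshold is sharp, the exponents $1/2$ and $1+\zeta$ do not match. Our proofs do not cover pure $\ell_1$ regularization or non-Gaussian label noise.

## A Gaussian Inequalities and Notation

We use four standard facts. In the first two, $\phi$ is a standard Gaussian vector and $2\le p<\infty$. The constants do not depend on the dimension.

- **(G1)** $\|F(\phi)-\mathbb EF(\phi)\|_{L^p}\le C_p\|\nabla F(\phi)\|_{L^p}$. A centered $L$-Lipschitz function of $\phi$ is $CL$-sub-Gaussian [21].
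- **(G2)** For a Lipschitz vector field $U$, $\|\phi^TU-\operatorname{div}U\|_{L^p}\le C_p\big(\|U\|_{L^p}+\big\|\|\nabla U\|_F\big\|_{L^p}\big)$. This is Meyer's inequality [22, §1.5].
- **(G3)** An $n\times m$ matrix with independent, centered, $L$-sub-Gaussian columns has norm at most $CL(\sqrt n+\sqrt m+t)$ with probability at least $1-2e^{-t^2}$. This is the net argument of [23, §4.4].
- **(G4)** The expected spectral distribution of $ZZ^T/d$ is within $Cn^{-1/2}$ of the Marchenko–Pastur law in Kolmogorov distance [24].

Put $\delta=m^{-1/2}$ and assume that $m$ is large. We write $Y=O_*(\varepsilon)$ if $\|Y\|_{L^p}\le C_p\varepsilon$ for every $p<\infty$, and define $o_*$ likewise. All bounds are uniform in the indices.

An event is *overwhelming* if its complement has probability $O(m^{-p})$ for every $p$. The variables to which we apply $O_*$ are all $O_*(m^C)$ by inspection. It therefore suffices to estimate them on an overwhelming event.

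Let $\bar Z=Z/\sqrt d$, with rows $\bar z_i$, and let $G=\bar Z\bar Z^T$. Put

$$
x(w)=\delta\,\sigma(\bar Zw),\qquad x_j=x(w_j),\qquad \bar X=[x_1,\dots,x_m].
$$

Let $w'\sim\mathcal N(0,I_d)$ be independent of everything else, and let $\mathbb E'$ integrate over $w'$ only. For $y,y'\in\mathbb R^n$, define

$$
K=m\,\mathbb E'[x(w')x(w')^T],\qquad K_0=\rho_1^2G+\rho_*^2I,\qquad Q_{yy'}=\frac{y^TKy'}m,\qquad\bar\kappa=\frac{\operatorname{tr}K}m.
$$

The function $g(s)=\arg\min_t\{r(t)/\gamma-st\}$ is nondecreasing and Lipschitz. Fix a Borel version of $g'$ with values in $[0,\gamma/\mu]$, and put $e_j(s)=g(s)-\theta_j^*$.

Let $u=\mathbf y-\bar X\hat\theta$ and $s_j=x_j^Tu$. We abbreviate $e_j=e_j(s_j)$ and $g_j'=g'(s_j)$. The optimality conditions are $\hat\theta_j=g(s_j)$, so

$$
\epsilon=\Phi(u):=u+\sum_jx_j\,e_j(x_j^Tu),\qquad A:=\nabla\Phi(u)=I+\sum_jg_j'x_jx_j^T.
$$

The map $\Phi$ is $1$-strongly monotone and $(1+C\|\bar X\|^2)$-Lipschitz, hence a bi-Lipschitz bijection. Let $\Phi_j$ and $A_j$ omit the $j$th term. Set

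$$
\hat a=Q_{uu},\qquad \hat b=\tfrac1m\operatorname{tr}(KA^{-1}),\qquad \hat b_j=\tfrac1m\operatorname{tr}(KA_j^{-1}).
$$

Since $|\operatorname{tr}B(A_j^{-1}-A^{-1})|\le\|B\|$ for every matrix $B$, we have $\hat b-\hat b_j=O_*(\delta^2)$.

## B A Conditional Stein Identity

### B.1 Preliminary Bounds

Call a random vector $y\in\mathbb R^n$ *stable* if, for each $i$, there is a vector $y^{(i)}$ that does not depend on $z_i$, has $i$th entry zero, and satisfies $\|y-y^{(i)}\|=O_*(1)$. The entries of a stable vector are $O_*(1)$. Hence $\|y\|=O_*(\sqrt m)$ and $\|y\|_\infty=O_*(m^{1/4})$.

**Lemma 1.**

*(a) On an overwhelming event $\mathcal E$, the norms of $G,K,\bar X,A$ are at most $C$, $\|\epsilon\|\le C\sqrt m$, and $c\sqrt m\le\|u\|\le C\sqrt m$. Moreover,*

$$\mathbb E\big[\exp\big(cs_j^2+c(x_j^T\epsilon)^2\big);\mathcal E\big]\le C.$$

*(b) The vectors $\epsilon$ and $u$ are stable. Stability is preserved by $G$, by $(I+tG)^{-1}$ for deterministic $0\le t\le C$, and by bounded diagonal matrices whose $i$th entry depends only on $(z_i,w')$.*

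*(c) $\|K-K_0\|_F=O_*(1)$, and $\|(K-K_0)y\|=O_*(1)$ for stable $y$.*

*Proof.* (a) The map $x(\cdot)$ is odd and $C\delta\|\bar Z\|$-Lipschitz, so (G1) and (G3) give the matrix bounds. On the resulting event, $\|u\|$ is comparable to $\|\epsilon-\Phi(0)\|$. The vector $\Phi(0)$ has norm at most $C\sqrt m$ and is independent of $\epsilon$. This gives both bounds on $\|u\|$.

Let $u^0=\Phi_j^{-1}(\epsilon)$ and $s^0=x_j^Tu^0$. Monotonicity of $\Phi_j$ and of $e_j(\cdot)$ gives

$$
\|u-u^0\|^2\le-e_j(s_j)(s_j-s^0)\le-e_j(s^0)(s_j-s^0).
$$

Thus $\|u-u^0\|\le|e_j(s^0)|\|x_j\|$, and $|s_j|\le C(1+|s^0|)$ on $\mathcal E$. Neither $u^0$ nor $\epsilon$ depends on $w_j$, and both have norm at most $C\sqrt m$ on $\mathcal E$. Applying (G1) in $w_j$ to $s^0$ and $x_j^T\epsilon$ proves the exponential bound.

(b) The claim for $\epsilon$ is immediate. Let $e=\hat\theta-\theta^*$, and let $e^{(i)}$ be the same vector after the $i$th loss term is deleted. Let $\varrho_i^T$ be the $i$th row of $\bar X$, and put $\tilde u_i=\epsilon_i-\varrho_i^Te^{(i)}$.

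As a function of $z_i$, the product $\varrho_i^Te^{(i)}$ is odd, with Lipschitz constant $C\delta\|W\|\|e^{(i)}\|/\sqrt d=O_*(1)$. So $\tilde u_i=O_*(1)$. Strong convexity gives

$$
\frac\mu\gamma\|e-e^{(i)}\|^2\le u_i\varrho_i^T(e-e^{(i)})=u_i(\tilde u_i-u_i).
$$

Hence $|u_i|+\|e-e^{(i)}\|\le C|\tilde u_i|$. We may take $u^{(i)}$ to be the leave-one-out residual with its $i$th entry set to zero.

For the closure properties, let $G^{(i)}$ be $G$ with row and column $i$ set to zero. Suppose that $y'$ does not depend on $z_i$, that $y_i'=0$, and that $\|y'\|=O_*(\sqrt m)$. Then $\|(G-G^{(i)})y'\|=|\bar z_i^T\bar Z^Ty'|=O_*(1)$. Apply this to $y'=y^{(i)}$ and to $y'=(I+tG^{(i)})^{-1}y^{(i)}$. The diagonal case is immediate.

(c) Let $\Lambda$ be diagonal with $\Lambda_{ii}=\mathbb E'\sigma'(\bar z_i^Tw')=\rho_1+O_*(\delta)$. Then $K-\Lambda G\Lambda$ is the covariance matrix of the variables $\sigma(\bar z_i^Tw')-\Lambda_{ii}\bar z_i^Tw'$. Their Hermite expansions start in degree three. Its off-diagonal entries are therefore at most $C|G_{il}|^3/(G_{ii}G_{ll})=O_*(\delta^3)$ in absolute value, and its diagonal entries are $\rho_*^2+O_*(\delta)$. Finally,

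$$
\Lambda G\Lambda-\rho_1^2G=\Lambda G(\Lambda-\rho_1I)+\rho_1(\Lambda-\rho_1I)G.
$$

Both claims follow, because $y$ and $Gy$ have entries $O_*(1)$. ∎

Since $K_0\succeq\rho_*^2I$, Lemma 1 places $(\hat a,\hat b)$ in a fixed compact box $\mathcal K\subset(0,\infty)^2$ with overwhelming probability.

### B.2 The Conditional Law of One Neuron

Fix $j$. Let $\mathcal F_j$ be generated by $Z$, $u$ and $(w_l)_{l\ne j}$, and write $\mathbb E_j$ for conditional expectation given $\mathcal F_j$. The weights $\hat\theta_l$ with $l\ne j$ are $\mathcal F_j$-measurable. So are $A_j$ and

$$v:=\Phi_j(u)=\epsilon-e_jx_j.$$

The vector $v$ is stable, because $\|v-\epsilon\|=O_*(1)$. With $\mathcal F_j$ held fixed, consider the following functions of $w$:

$$
x=x(w),\quad s=x^Tu,\quad t=x^Tv,\quad e=e_j(s),\quad g'=g'(s),\quad \beta=x^TA_j^{-1}x,\quad H=et+\tfrac12e^2\|x\|^2.
$$

They are evaluated at $w_j$ under $\mathbb E_j$, and at $w'$ under $\mathbb E'$.

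**Lemma 2.** *Given $\mathcal F_j$, the density of $w_j$ relative to $\mathcal N(0,I_d)$ is*

$$\omega=\mathcal Z^{-1}e^{-H}(1+g'\beta),$$

*and $\mathcal Z\ge c$ on $\mathcal E$. If $F$ is an $\mathcal F_j$-measurable random function with $F(w_j)=O_*(m^C)$, and $\varepsilon\ge m^{-C}$, then $F(w')=O_*(\varepsilon)$ implies $F(w_j)=O_*(\varepsilon)$.*

*Proof.* Given $Z$ and $W$, the density of $u$ is proportional to $\exp(-\|\Phi(u)\|^2/2)\det A$. Substituting $\Phi(u)=v+ex$ and $\det A=(1+g'\beta)\det A_j$ gives $\omega$. By Jensen's inequality, $\mathcal Z\ge\exp(-\mathbb E'H)\ge c$ on $\mathcal E$.

On $\mathcal E$ we thus have $\log\omega(w_j)\le C(1+s_j^2+(x_j^T\epsilon)^2)$. By Lemma 1(a), $\mathbb E[\omega(w_j)^{c};\mathcal E]\le C$ for some $c>0$. With $p'=1+1/c$, Hölder's inequality gives

$$
\mathbb E[|F(w_j)|^p;\mathcal E]\le C\Big(\mathbb E\frac{|F(w_j)|^{pp'}}{\omega(w_j)}\Big)^{1/p'}=C\big(\mathbb E|F(w')|^{pp'}\big)^{1/p'}.\qquad∎
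$$

In particular, $x_j^Ty=O_*(1)$ whenever $y$ is $\mathcal F_j$-measurable and $\|y\|=O_*(\sqrt m)$.

### B.3 Stein Kernels

Define

$$
\tilde\sigma_i(y)=\int_0^1\mathbb E_\phi\,\sigma'\big(\varrho y+\sqrt{(1-\varrho^2)G_{ii}}\,\phi\big)\,d\varrho.
$$

This function is even and bounded, with two bounded derivatives. Differentiating $\mathbb E_\phi\,\sigma(\varrho y+\sqrt{(1-\varrho^2)G_{ii}}\,\phi)$ in $\varrho$ shows that $y\tilde\sigma_i(y)-G_{ii}\tilde\sigma_i'(y)=\sigma(y)$.

Below, $\sigma'$, $\tilde\sigma$ and their derivatives denote the vectors of values at the points $\bar z_i^Tw$, and $\circ$ is the entrywise product. For $y,y'\in\mathbb R^n$, put

$$
V_y=\delta\bar Z^T(\tilde\sigma\circ y),\qquad\partial_y=V_y\cdot\nabla_w,\qquad
\tau_{yy'}=\partial_y(x^Ty')=\delta^2(\sigma'\circ y')^TG(\tilde\sigma\circ y).
$$

Then $w^TV_y-\operatorname{div}V_y=x^Ty$. Consequently $\mathbb E'\tau_{yy'}=Q_{yy'}$.

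A *fluctuation* is a function of $w$ of one of the forms

$$Y=\tau_{yy'}-Q_{yy'}\qquad\text{or}\qquad Y=x^TBx-\tfrac1m\operatorname{tr}(BK).$$

Here $y,y',B$ are $\mathcal F_j$-measurable, $y$ and $y'$ are stable, and $\|B\|=O_*(1)$. Examples are $\|x\|^2-\bar\kappa$ and $\beta-\hat b_j$.

**Lemma 3.** *Let $Y$ be a fluctuation, and let $y''$ be stable and $\mathcal F_j$-measurable. At both $w'$ and $w_j$, we have $Y=O_*(\delta)$ and $\partial_{y''}Y=O_*(\delta^{3/2})$.*

*Proof.* By Lemma 2 it suffices to work at $w'$. The function $Y$ is centered and even. The function $\partial_{y''}Y$ is odd, so it is also centered. By (G1), it suffices to bound their gradients.

For the first form, $\nabla Y=\delta^2\bar Z^Tf$, where

$$
f=\sigma''\circ y'\circ G(\tilde\sigma\circ y)+\tilde\sigma'\circ y\circ G(\sigma'\circ y').
$$

The entries of $f$ are $O_*(1)$ by Lemma 1(b), so $\nabla Y=O_*(\delta)$. Next, $\partial_{y''}Y=\delta^3f^TG(\tilde\sigma\circ y'')$ is a sum of two expressions $\delta^3\sum_ip_ip_i'p_i''$ with stable factors $p,p',p''$. The Jacobian in $w$ of each factor has operator norm $O_*(m^{1/4})$, by the $\ell_\infty$ bound for stable vectors. The entrywise product of the other two factors has norm $O_*(\sqrt m)$. The gradient is therefore $O_*(\delta^3m^{3/4})=O_*(\delta^{3/2})$.

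For the second form, take $B$ symmetric. The vector $Bx$ has norm $O_*(1)$ and Jacobian $O_*(\delta)$, so $\nabla Y=O_*(\delta)$. Also,

$$\partial_{y''}Y=2\delta^2(Bx)^T\big(\sigma'\circ G(\tilde\sigma\circ y'')\big).$$

The last vector has norm $O_*(\sqrt m)$ and Jacobian $O_*(m^{1/4})$. The gradient is again $O_*(\delta^{3/2})$. ∎

### B.4 Integration by Parts

Write

$$\mathbb E^\circ F=\mathbb E_j\Big[\frac F{1+g'\beta}\Big]=\mathcal Z^{-1}\mathbb E'[Fe^{-H}],$$

and put

$$
\Pi(s)=\tfrac12(s+Q_{uv}e)^2+\tfrac12\hat a(\bar\kappa-Q_{vv})e^2.
$$

**Lemma 4.** *Let $y$ be stable and $\mathcal F_j$-measurable. For every Borel $\psi$ of polynomial growth,*

$$
\mathbb E^\circ\big[\psi(s)\{\hat a(x^Ty+eQ_{yv})-Q_{yu}(s+eQ_{uv})+R_y\}\big]=0.\tag{2}
$$

*For every locally Lipschitz $\psi$ with $\psi'$ of polynomial growth,*

$$
\mathbb E^\circ[\tau_{uu}\psi'(s)]=\mathbb E^\circ[\psi(s)\{\Pi'(s)+R\}].\tag{3}
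$$

*The remainders $R_y$ and $R$ are $O_*(\delta)$ and do not depend on $\psi$. Up to $O_*(\delta^{3/2})$, $R$ is a sum of boundedly many terms, each the product of a fluctuation, a monomial in $(s,t,e,g')$, and an $\mathcal F_j$-measurable coefficient that is $O_*(1)$.*

*Proof.* The function $e^{-H}$ is bounded in $w$, since $2H=\|v+ex\|^2-\|v\|^2$. For a bounded Lipschitz vector field $U$, Gaussian integration by parts gives

$$
\mathbb E^\circ[\psi'(s)\,U\cdot\nabla s]=\mathbb E^\circ\big[\psi(s)(w^TU-\operatorname{div}U+U\cdot\nabla H)\big],
$$

where

$$\nabla H=g'(t+e\|x\|^2)\nabla s+e\nabla t+\tfrac12e^2\nabla\|x\|^2.$$

The versions chosen for $\psi'$ and $g'$ do not matter, because $\nabla s=0$ almost everywhere on the preimage of a null set.

First take $U=\tau_{uu}V_y-\tau_{yu}V_u$, so that $U\cdot\nabla s=0$. The left side vanishes. The factor multiplying $\psi(s)$ on the right is

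$$
\tau_{uu}(x^Ty+e\tau_{yv})-\tau_{yu}(s+e\tau_{uv})-\partial_y\tau_{uu}+\partial_u\tau_{yu}+\tfrac12e^2\,U\cdot\nabla\|x\|^2.
$$

The last three terms are $O_*(\delta^{3/2})$ by Lemma 3. Writing each $\tau$ as $Q$ plus a fluctuation gives (2). Since $\psi'$ does not appear, the identity extends to Borel $\psi$.

Next take $U=V_u$. The factor is now

$$
s+e\tau_{uv}+g'(t+e\|x\|^2)\tau_{uu}+\tfrac12e^2\partial_u\|x\|^2.
$$

Up to a remainder of the stated form, this equals

$$
s+eQ_{uv}+g'\hat a(t+eQ_{vv})+\hat a(\bar\kappa-Q_{vv})eg'.
$$

By (2) with $y=v$ and test function $g'\psi$, we may replace $\hat a(t+eQ_{vv})$ by $Q_{uv}(s+eQ_{uv})$. The additional remainder has the same form, and the main terms add up to $\Pi'(s)$. ∎

Let $B$ depend only on $Z$, with $\|B\|=O_*(1)$. The field $\epsilon\mapsto Bu$ has Jacobian $BA^{-1}$, so (G2) gives

$$
\tfrac1m\epsilon^TBu=\tfrac1m\operatorname{tr}(BA^{-1})+O_*(\delta).\tag{4}
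$$

Similarly $Q_{\epsilon\epsilon}=\bar\kappa+O_*(\delta)$. Since $\|v-\epsilon\|=O_*(1)$,

$$
Q_{uv}=\hat b+O_*(\delta),\qquad Q_{vv}=\bar\kappa+O_*(\delta).\tag{5}
$$

**Lemma 5.** *Let $(\bar a,\bar b)\in\mathcal K$ be $\mathcal F_j$-measurable and equal to $(\hat a,\hat b)+O_*(\delta)$. Put $\xi=(s_j+\bar be_j)/\sqrt{\bar a}$. There are $R_1,R_2=O_*(\delta)$ such that, almost surely, for all locally Lipschitz $f$ with $f'$ of polynomial growth,*

$$
\mathbb E_j\big[(1+R_1)f'(\xi)-(\xi+R_2)f(\xi)\big]=0.\tag{6}
$$

*Consequently, for every $\mathcal F_j$-measurable random Borel function with $|F(y)|\le C(1+y^2)$,*

$$
\mathbb E_jF(\xi)=\mathbb E_\phi F(\phi)+O_*(\delta).\tag{7}
$$

*Proof.* Use $\psi(s)=f((s+\bar be)/\sqrt{\bar a})$ in (3). By (5) and Lemma 3,

$$
\Pi'(s)=(1+\bar bg')\sqrt{\bar a}\,\xi+O_*(\delta),\qquad\tau_{uu}=\bar a+O_*(\delta),\qquad\frac{1+\bar bg'}{1+g'\beta}=1+O_*(\delta).
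$$

Dividing by $\sqrt{\bar a}$ gives (6). For (7), apply (6) to the solution of $f'-yf=F-\mathbb E_\phi F(\phi)$ that satisfies $|f(y)|\le C(1+|y|)$. ∎

## C Proof of Theorem 3

### C.1 Averaging

**Lemma 6.** *Let $|S|=k\le m$ and $T=\sum_{j\in S}F_j$, where $F_j=O_*(1)$ and $\mathbb E_jF_j=O_*(\delta)$. Suppose that for each $j\in S$ there is an $\mathcal F_j$-measurable $T_j$ with $T-T_j=O_*(1)$. Then $T=O_*(\sqrt k)$.*

*Proof.* For even $p$, put $L=1+\|T\|_{L^p}$. Hölder's inequality gives

$$
\mathbb ET^p=\sum_{j\in S}\Big(\mathbb E[T_j^{p-1}\mathbb E_jF_j]+\mathbb E[F_j(T^{p-1}-T_j^{p-1})]\Big)\le C_pk(\delta L^{p-1}+L^{p-2}).
$$

Since $k\delta\le\sqrt k$, this implies $L\le C_p\sqrt k$. ∎

### C.2 Concentration of the Parameters

**Lemma 7.** *System (1) has a unique solution $(a,b)\in(0,\infty)^2$. It lies in $\mathcal K$, and $(\hat a,\hat b)=(a,b)+O_*(\delta)$.*

*Proof.* In this proof, $\approx$ means equality up to $O_*(\delta)$. Let $(\tilde a,\tilde b)$ and $(\tilde a,\tilde b_j)$ be the projections of $(\hat a,\hat b)$ and $(\hat a,\hat b_j)$ onto $\mathcal K$. Let $\tilde\chi$ and $\tilde q$ be the values of $\chi$ and $q$ at $(\tilde a,\tilde b)$.

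*Step 1: empirical averages.* We claim that

$$
\frac1m\sum_je_j^2\approx\tilde q,\qquad
\frac1m\sum_je_j(s_j+\tilde be_j)\approx\tilde a\tilde\chi,\qquad
\frac1m\sum_j\frac{g_j'}{1+\tilde bg_j'}\approx\tilde\chi.\tag{8}
$$

For any parameters $(a,b)$, we have $\Theta_j=g(s)$, where $s+be_j(s)=\sqrt a\phi_j$. The right sides of (8) are thus the means of the left sides under this law, with parameters $(\tilde a,\tilde b)$. For the third average this follows from Gaussian integration by parts, which also shows that $0\le\chi\le\gamma/\mu$. The mean of each summand is Lipschitz on $\mathcal K$, because $\Theta_j$ is Lipschitz in $(a,b)$ with constant $C(1+|\phi_j|)$.

Apply Lemma 6 to the summands minus their means. Replacing $\tilde b$ by $\tilde b_j$ changes each term by $O_*(\delta^2)$. After this replacement, (7) bounds the conditional mean of the $j$th term, and the other terms are $\mathcal F_j$-measurable. This proves (8).

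*Step 2: four identities.* Let $M=K_0^p(I+\varrho K_0)^{-l}$, with integers $0\le p,l\le3$ and deterministic $\varrho\in[0,\gamma/\mu]$. Then

$$
\begin{aligned}
\tfrac1m\operatorname{tr}M&\approx\tfrac1\gamma\textstyle\int\kappa^p(1+\varrho\kappa)^{-l}\,d\pi,&&\text{(9a)}\\
\tfrac1mu^TM\epsilon&\approx\tfrac1m\operatorname{tr}(MA^{-1}),&&\text{(9b)}\\
\tfrac1m\operatorname{tr}M&\approx\tfrac1m\operatorname{tr}\big(M(I+\tilde\chi K_0)A^{-1}\big),&&\text{(9c)}\\
\tfrac1mu^TM(I+\tilde\chi K_0)u&\approx\tfrac1mu^TM(I+\tilde qK_0)\epsilon.&&\text{(9d)}
\end{aligned}
$$

Equation (9a) follows from (G1), (G4) and the tail bound on $\|G\|$. Equation (9b) is (4).

For (9c), write $\beta_j=x_j^TA_j^{-1}x_j$. The Sherman–Morrison formula gives, for any matrix $M$,

$$
\operatorname{tr}M=\operatorname{tr}(MA^{-1})+\sum_j\frac{g_j'\,x_j^TA_j^{-1}Mx_j}{1+g_j'\beta_j}.\tag{10}
$$

By Lemmas 3 and 1(c), $\beta_j\approx\tilde b$ and $x_j^TA_j^{-1}Mx_j\approx\operatorname{tr}(A^{-1}MK_0)/m$. Now (8) gives (9c).

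For (9d), the vector $y=Mu$ is stable, and it is $\mathcal F_j$-measurable for every $j$. Put

$$
F_j=e_j\big\{\hat a(x_j^Ty+e_jQ_{y\epsilon})-Q_{yu}(s_j+e_jQ_{u\epsilon})\big\}.
$$

Replacing $\epsilon$ by $v=\epsilon-e_jx_j$ changes $Q_{y\epsilon}$ by $e_jx_j^TKy/m=O_*(\delta^2)$, and likewise for $Q_{u\epsilon}$. After this replacement, every $F_l$ with $l\ne j$ is $\mathcal F_j$-measurable. Equation (2) with $\psi=e(1+\tilde b_jg')$ gives $\mathbb E_jF_j\approx0$.

Lemma 6 therefore gives $\frac1m\sum_jF_j\approx0$. Using $\sum_je_jx_j=\epsilon-u$, (5) and (8), and dividing by $\tilde a$, we obtain

$$\tfrac1my^T(\epsilon-u)+\tilde qQ_{y\epsilon}-\tilde\chi Q_{yu}\approx0.$$

By Lemma 1(c), this is (9d).

*Step 3: an approximate solution.* The errors in (9a)–(9d) are linear in the function of $K_0$ that defines $M$. For $p,l\le2$, the derivative $\partial_\varrho M$ is a multiple of a matrix in the same family. Integrating in $\varrho$ shows that the supremum of each error over $\varrho$ is $O_*(\delta)$. We may therefore take $\varrho=\tilde\chi$.

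Put $J=(I+\tilde\chi K_0)^{-1}$. Equation (9c) gives $\tilde b\approx\operatorname{tr}(K_0J)/m$. Equations (9d), (9b) and (9c), in that order, give

$$
\tilde a\approx\tfrac1mu^TK_0J(I+\tilde qK_0)\epsilon\approx\tfrac1m\operatorname{tr}\big(K_0J(I+\tilde qK_0)A^{-1}\big)\approx\tfrac1m\operatorname{tr}\big(K_0(I+\tilde qK_0)J^2\big).
$$

By (9a), $(\tilde a,\tilde b)$ solves (1) up to $O_*(\delta)$.

*Step 4: stability.* Take two pairs $(a_i,b_i)$, $i=1,2$, in a compact box. Let $(a_i',b_i')$ be the corresponding right sides of (1), and put $\varepsilon=\sum_i(|a_i-a_i'|+|b_i-b_i'|)$. Write $\nu_i=\sqrt{a_i}$, $\nu_i'=\sqrt{a_i'}$ and $p_i=\sqrt{q_i}$. Let $\Delta$ denote the difference between $i=1$ and $i=2$.

Let $E_i=\Theta_j(a_i,b_i)-\theta_j^*$, viewed in $L^2$ over a uniform index $j$ and a Gaussian $\phi$. Then $\|E_i\|=p_i$ and $\langle E_i,\phi\rangle=\nu_i\chi_i$. The variable $\nu_i\phi-b_iE_i$ is a subgradient of $r/\gamma$ at $\Theta_j(a_i,b_i)$. Strong convexity and the Cauchy–Schwarz inequality give

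$$
\tfrac\mu\gamma\|\Delta E\|^2\le\Delta\nu\,\Delta(\nu\chi)-\Delta p\,\Delta(pb).
$$

In $L^2(\gamma^{-1}\pi\otimes\mathcal N(0,I_2))$, let

$$U_i=\frac{\sqrt\kappa\,\phi_1+p_i\kappa\phi_2}{1+\chi_i\kappa}.$$

Then $\|U_i\|=\nu_i'$, $\langle U_i,\phi_2\rangle=p_ib_i'$, and $\Delta U/\kappa=\phi_2\Delta p-\Delta(\chi U)$. Since $\kappa$ is bounded, pairing with $\Delta U$ gives

$$
c\|\Delta U\|^2\le\Delta p\,\Delta(pb')-\Delta\nu'\,\Delta(\nu'\chi).
$$

The two right sides add up to

$$
\Delta p\,\Delta(p(b'-b))+(\Delta\nu-\Delta\nu')\Delta(\nu\chi)+\Delta\nu'\,\Delta((\nu-\nu')\chi)\le C\varepsilon(\|\Delta E\|+\|\Delta U\|).
$$

Thus $\|\Delta E\|+\|\Delta U\|\le C\varepsilon$. It follows in turn that $\Delta\nu'$, $\Delta\nu$, $\Delta\chi$, $\Delta b'$ and $\Delta b$ are $O(\varepsilon)$. Taking $\varepsilon=0$ proves uniqueness.

For existence, multiply $n,m,d$ by an integer $L$ and repeat $\theta^*$ $L$ times. This changes neither (1) nor $\mathcal K$. As $L\to\infty$, Step 3 produces points of $\mathcal K$ that solve (1) with vanishing error. Compactness gives an exact solution. Steps 3 and 4 then give the last claim. ∎

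From now on, $(a,b)$ is this solution and $\xi_j=(s_j+be_j)/\sqrt a$. Equations (6) and (7) hold for $\xi_j$, and $\xi_l$ is $\mathcal F_j$-measurable for $l\ne j$. Also,

$$\hat\theta_j=\operatorname{prox}_{r/(\gamma b)}\big(\theta_j^*+\sqrt a\,\xi_j/b\big).$$

It therefore suffices to compare $(\xi_j)_j$ with a standard Gaussian vector.

### C.3 From the Stein Identity to Likelihood Ratios

**Lemma 8.** *Let $\mathcal G\subset\mathcal F_j$ be a $\sigma$-field, and let $\nu$ be the conditional law of $\xi=\xi_j$ given $\mathcal G$. Let $\ell$ be its density relative to $\nu_0=\mathcal N(0,1)$, with $\ell=\infty$ on a null set carrying the singular part. Then*

$$
\mathbb E\min(\ell(\xi),m)\le1+C/m,\qquad\mathbb P(\ell(\xi)>m)\le C/m^2.
$$

*Proof.* Put $F=\min(\ell,m)-1$ and $J=\int F\,d(\nu-\nu_0)$. The function $F$ has the same sign as $\nu-\nu_0$, and $|F|\le|\ell-1|$. Splitting at $\ell=2$ gives

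$$
\nu_0(F^2)\le J,\qquad\nu(F^2\mathbf 1_{F\le1})\le2J,\qquad\nu(F\mathbf 1_{F>1})\le2J.\tag{11}
$$

Since also $\nu_0(F)\le0$, both claims follow once we show that $\mathbb EJ\le C/m$.

Let $\bar R=|R_1|+|R_2|$. The event $\mathbb E_{\mathcal G}[\bar R;\bar R>m^{-1/4}]\le m^{-10}$ is overwhelming, and $J\le m$ always. We may therefore work on this event.

Let $\bar y$ be $y$ clipped to $[-L,L]$, where $L^2=12\log m$. Apply (6) to $f(y)=\bar y\exp(\bar y^2/3)$ to get

$$
\mathbb E_{\mathcal G}\big[\bar\xi^2e^{\bar\xi^2/3}\big]\le(1+m^{-1/4})\,\mathbb E_{\mathcal G}\big[(1+\tfrac23\bar\xi^2)e^{\bar\xi^2/3}\big]+m^{-5}.
$$

Hence $\mathbb E_{\mathcal G}[(\bar\xi^2-5)e^{\bar\xi^2/3}]\le1$, which implies

$$
\mathbb E_{\mathcal G}e^{\bar\xi^2/3}\le C,\qquad\mathbb P_{\mathcal G}(|\xi|>L)\le Cm^{-4}.\tag{12}
$$

Now let

$$f(y)=e^{y^2/2}\int_{-\infty}^y(F(t)-\nu_0(F))e^{-t^2/2}\,dt,$$

so that $f'-yf=F-\nu_0(F)$. Integrating over the smaller Gaussian tail and using (11) gives $|f(y)|\le C\min(m,\sqrt Je^{y^2/4})$. With $R_3=\xi R_1-R_2$, equation (6) becomes

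$$
J=-\mathbb E_{\mathcal G}\big[R_1(F(\xi)-\nu_0(F))+R_3f(\xi)\big].
$$

Let $\varrho$ be the sum of the conditional $L^4$ norms of $R_1$ and $R_3$. By (11), the first term is at most $C\varrho\sqrt J+2m^{-1/4}J+m^{-9}$. By (12) and Hölder's inequality, the second is at most $C\varrho\sqrt J+C\varrho m^{-2}$. Therefore $J\le C\varrho^2+Cm^{-4}$. Since $\mathbb E\varrho^2\le C/m$, the lemma follows. ∎

*Proof of Theorem 3.* Fix $S$ with $|S|=k$. For $j\in S$, let $\ell_j$ be the density in Lemma 8 when $\mathcal G$ is generated by $(\xi_l)_{l\in S,\,l<j}$. Put

$$
\Lambda=\prod_{j\in S}\min(\ell_j(\xi_j),m),\qquad\mathcal B=\{\ell_j(\xi_j)>m\text{ for some }j\in S\}.
$$

Outside $\mathcal B$, the law of $\xi_S$ has density $\Lambda$ relative to $\mathcal N(0,I_k)$. Lemma 8 and successive conditioning give

$$
\mathbb P(\mathcal B)\le Ck/m^2,\qquad\mathbb E\log\Lambda\le Ck/m,\qquad\mathbb E\Lambda^{-1}\le(1+1/m)^k\le3.
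$$

The Hellinger affinity of the two laws is thus at least

$$
\mathbb E[\Lambda^{-1/2};\mathcal B^c]\ge\exp(-Ck/m)-\sqrt{3\,\mathbb P(\mathcal B)}\ge1-C'k/m.
$$

This gives $D_k\le C\sqrt{k/m}$.

For $S=\{1,\dots,m\}$, the same bounds give $\mathbb E(\log\Lambda)_+\le C$. A set of Gaussian measure at most $\varepsilon$ therefore contains $(\xi_j)_j$ with probability at most

$$
\mathbb P(\mathcal B)+\mathbb P(\Lambda>\varepsilon^{-1/2})+\varepsilon^{1/2}\le\frac Cm+\frac C{\log(1/\varepsilon)}.\qquad∎
$$

## D Proofs of Theorems 2 and 4

For the elastic net, $g'=\iota/\alpha'$, where $\iota=\mathbf 1\{|s|>\lambda'\}$. Write $\langle\cdot\rangle$ for expectation in coordinate $j$ of the scalar model. There $s$ has density

$$
(2\pi a)^{-1/2}(1+bg')\exp(-\Pi_0/a),\qquad\Pi_0(s)=\tfrac12(s+be)^2.
$$

### D.1 Cancellation of the Non-Gaussian Terms

Call a deterministic function $\Psi(s,t)$ *admissible* if $\Psi=\Psi_0+\iota\Psi_1$, where $\Psi_0$ and $\Psi_1$ are locally Lipschitz, and they and their gradients are bounded by a fixed polynomial.

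**Lemma 9.** *For every fluctuation $Y$ and admissible $\Psi$, both $\mathbb E_j[Y\Psi]$ and $\mathbb E^\circ[Y\Psi]$ are $o_*(\delta)$.*

*Proof.* The function $\Psi/(1+bg')$ is admissible, and $\beta=b+O_*(\delta)$. So it suffices to treat $\mathbb E_j$.

Fix $\varepsilon>0$. Multiply $\Psi$ by a Lipschitz cutoff that vanishes within distance $\varepsilon$ of the lines $s=\pm\lambda'$ and outside the ball of radius $1/\varepsilon$. By (7) and Lemma 1(a), the cutoff can be chosen to equal one at $w_j$ with probability at least $1-C(\varepsilon+\delta)$. The resulting error in $L^p$ is at most $C_p\delta(\varepsilon+\delta)^{1/(2p)}$. We may thus assume that $\Psi$ is Lipschitz with such a support.

Work on the overwhelming event $\mathcal Z\ge c$. In $\mathbb E_j[Y\Psi]=\mathbb E'[Y\Psi\omega]$, replace $\|x\|^2$ and $\beta$ inside $\omega$ by $(\rho_1^2+\rho_*^2)/\gamma$ and $b$. This costs $O_*(\delta^2)$. What remains is $\mathcal Z^{-1}\mathbb E'[Y\tilde\Psi(s,t)]$, where $\tilde\Psi$ is deterministic, with uniformly bounded support and Lipschitz constant.

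Convolution with a Fejér kernel approximates $\tilde\Psi$ uniformly, to any fixed accuracy, by a function with bounded and compactly supported Fourier transform. Since $Y=O_*(\delta)$, it suffices to prove that

$$
\mathbb E'[Y\exp(\mathrm ix^Ty)]=O_*(\delta^{3/2}),\qquad y=k_1u+k_2v,
$$

uniformly for bounded $k_1,k_2$.

Put $\Gamma(\varrho)=\mathbb E'[Y\exp(\mathrm i\varrho x^Ty)]$, so that $\Gamma(0)=0$. For $0\le\varrho\le1$, integration by parts and Lemma 3 give

$$
\Gamma'(\varrho)=\mathbb E'\big[(\mathrm i\,\partial_yY-\varrho\tau_{yy}Y)\exp(\mathrm i\varrho x^Ty)\big]=-\varrho Q_{yy}\Gamma(\varrho)+O_*(\delta^{3/2}).
$$

Since $Q_{yy}\ge0$, we conclude that $\Gamma(1)=O_*(\delta^{3/2})$. ∎

### D.2 The Test Function

**Lemma 10.** *For $|\theta_j^*|\ge c_0$, there are uniformly bounded functions $f_j$ with*

$$
\mathbb E_jf_j(\hat\theta_j)=\frac{\hat b-b}{\alpha'+b}+o_*(\delta).
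$$

*Proof.* We first show that $1,s^2,se,e^2$ are linearly independent on $\{1<|\theta|<2\}$, where $\theta=g(s)$. On the two intervals, $s-\alpha'e$ takes the constant values $c_\pm=\alpha'\theta_j^*\pm\lambda'$. A linear relation therefore takes the form

$$k_0+k_1c_\pm^2+k_2c_\pm e+k_3e^2=0$$

on the respective intervals. This forces $k_3=k_2=0$. Since $c_+^2-c_-^2=4\alpha'\lambda'\theta_j^*\ne0$, it also forces $k_1=k_0=0$.

Fix a nonnegative Lipschitz function $\varpi$ that is positive exactly on $\{1<|\theta|<2\}$. Define

$$
f=f_j(\theta)=-\frac{\mathbf 1\{\theta=0\}}{\langle1-\iota\rangle}+\varpi(\theta)P_j,\qquad P_j\in\operatorname{span}\{1,s^2,se,e^2\}.
$$

This is a function of $\theta$ alone, because $s$ is determined by $\theta$ when $\theta\ne0$. The Gram matrix of the four functions, weighted by $\varpi$, is invertible. We can therefore choose $P_j$ so that

$$
\langle f\rangle=\langle fs^2\rangle=\langle fse\rangle=\langle fe^2\rangle=0.\tag{13}
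$$

Then $\langle f\iota\rangle=1$. The parameters $(\theta_j^*,a,b)$ range over a compact set, so the coefficients of $P_j$ are uniformly bounded.

View $f$ as a function of $s$, and let

$$
\psi(s)=\frac1a\exp(\Pi_0(s)/a)\int_{-\infty}^sf\,(1+bg')\exp(-\Pi_0/a).
$$

This function is Lipschitz and compactly supported, and $a\psi'-\Pi_0'\psi=f(1+bg')$. The functions $f$, $\psi$ and $\psi'$ are admissible. By the definition of $\mathbb E^\circ$,

$$
\mathbb E_jf=\mathbb E^\circ[a\psi'-\Pi_0'\psi]+\mathbb E^\circ[fg'(\beta-b)].
$$

Equation (3) and Lemma 9 give $\mathbb E^\circ[\hat a\psi'-\Pi'\psi]=o_*(\delta)$. Subtract this, and apply Lemma 9 to $\beta-\hat b_j$, to obtain

$$
\mathbb E_jf=\mathbb E^\circ\big[(a-\hat a)\psi'+(\Pi-\Pi_0)'\psi\big]+(\hat b_j-b)\,\mathbb E^\circ[fg']+o_*(\delta).\tag{14}
$$

By (5) and Lemma 7, $\Pi-\Pi_0$ is a quadratic form in $(s,e)$ whose coefficients are $\mathcal F_j$-measurable and $O_*(\delta)$. By (7), for bounded $F$,

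$$
\mathbb E^\circ F(s)=(2\pi a)^{-1/2}\int F\exp(-\Pi_0/a)\,ds+O_*(\delta).
$$

For every quadratic form $P$ in $(s,e)$, integration by parts and (13) give

$$
\int P'\psi\exp(-\Pi_0/a)=-\frac1a\int Pf(1+bg')\exp(-\Pi_0/a)=0.
$$

The case $P=\Pi_0$ also gives $\int\psi'\exp(-\Pi_0/a)=0$. The first term of (14) is therefore $O_*(\delta^2)$. Finally, $\mathbb E^\circ[fg']=\langle f\iota\rangle/(\alpha'+b)+O_*(\delta)$. ∎

### D.3 Proof of Theorem 4

By (7) and Lemma 6, $N-\mathbb EN=O_*(\sqrt m)$. The variable $N-\iota_j$ is $\mathcal F_j$-measurable, so Lemma 10 gives

$$
\operatorname{Cov}(f_j(\hat\theta_j),N-\iota_j)=\frac{\operatorname{Cov}(\hat b,N)}{\alpha'+b}+o(1).\tag{15}
$$

To compute $\operatorname{Cov}(\hat b,N)$, we use (10) with $M=K(I+\chi K)^{-1}$. Put $\hat b_*=\operatorname{tr}(A^{-1}MK)/m$. Lemma 1(c), (9a), (9c) and Lemma 7 give $\hat b_*=b_*+O_*(\delta)$. Since $M+\chi MK=K$, we also have $\operatorname{tr}(MA^{-1})/m=\hat b-\chi\hat b_*$.

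Let $Y_j$ and $Y_j'$ be the fluctuations of $x_j^TA_j^{-1}x_j$ and $x_j^TA_j^{-1}Mx_j$. Expanding (10) to first order gives

$$
\frac{\operatorname{tr}M}m=\hat b+\hat b_*\Big(\frac{N/m}{\alpha'+\hat b}-\chi\Big)+\frac1m\sum_j\iota_j\Big(\frac{Y_j'}{\alpha'+b}-\frac{b_*Y_j}{(\alpha'+b)^2}\Big)+O_*(\delta^2).\tag{16}
$$

We take the covariance of each term with $N$.

*The left side.* Put $B=(I+\chi K)^{-2}$. The gradient of $\operatorname{tr}M$ in $\bar Z$ is $2\,\mathbb E'[(\sigma'\circ B\sigma(\bar Zw'))w'^T]$. By Bessel's inequality, its squared Frobenius norm is at most $C\operatorname{tr}G$. Since $\bar Z=Z/\sqrt d$, (G1) gives $\operatorname{Var}\operatorname{tr}M\le C$. The left side of (16) thus has covariance $O(\delta)$ with $N$.

*The sum over $j$.* By Lemma 9,

$$\operatorname{Cov}(\iota_jY_j,N)=\operatorname{Cov}(\mathbb E_j[\iota_jY_j],N-\iota_j)+O(\delta)=o(1).$$

The same holds for $Y_j'$.

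*The main terms.* By (8) and Lemma 7, the first parenthesis in (16) is $O_*(\delta)$. The first two terms therefore equal

$$
\hat b+\frac{b_*}{\alpha'+b}\Big(\frac Nm-\chi\alpha'-\chi\hat b\Big)+O_*(\delta^2).
$$

Combining the three estimates gives

$$
(\alpha'+b-\chi b_*)\operatorname{Cov}(\hat b,N)=-b_*\frac{\operatorname{Var}N}m+o(1).
$$

Substituting this into (15) proves the theorem. ∎

### D.4 Proof of Theorem 2

By A4 and the hypothesis on $\|\theta^*\|$, there is $c_0>0$ such that a fraction $\varrho\ge c_0$ of the indices satisfy $|\theta_j^*|\ge c_0$. Put $f_j=0$ for the other indices. For every $j$, define the bounded function

$$F_j(\theta)=f_j(\theta)+\varrho\vartheta\,\mathbf 1\{\theta\ne0\}.$$

Sum the identity of Theorem 4 over $j$, and move the off-diagonal part of $\operatorname{Var}N$ to the left side. This gives

$$
\sum_{j\ne l}\operatorname{Cov}(F_j(\hat\theta_j),\iota_l)=-\varrho\vartheta\sum_l\operatorname{Var}\iota_l+o(m)\le-cm.
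$$

The last step uses (7) and the bound $c\le\langle\iota\rangle\le1-c$. Averaging over all sets of size $k\ge2$, we find a set $S$ with

$$
\frac1k\sum_{\substack{j,l\in S\\ j\ne l}}\operatorname{Cov}(F_j(\hat\theta_j),\iota_l)\le-c\,\frac{k-1}{m-1}\le-\frac{ck}{2m}.\tag{17}
$$

Let $P$ be the law of $\hat\theta_S$, and let $Q$ be any product law. For $\theta,\theta'\in\mathbb R^S$, define

$$
T(\theta,\theta')=\frac1{2k}\sum_{\substack{j,l\in S\\ j\ne l}}\big(F_j(\theta_j)-F_j(\theta_j')\big)\big(\mathbf 1\{\theta_l\ne0\}-\mathbf 1\{\theta_l'\ne0\}\big).
$$

Under $P\otimes P$, the mean of $T$ is the left side of (17). Under $Q\otimes Q$, its mean is zero.

Up to a bounded diagonal term, $T$ is the product of two centered sums divided by $2k$. Both sums are $O_*(\sqrt k)$. Under $P\otimes P$ this follows from (7) and Lemma 6, and under $Q\otimes Q$ it follows from Hoeffding's inequality. Hence $\|T\|_{L^p}\le C_p$ under both laws, with $C_p$ independent of $Q$.

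A maximal coupling and Hölder's inequality now give

$$
\frac{ck}{2m}\le2C_p\big(2\,d_{\rm TV}(P,Q)\big)^{1-1/p}.
$$

Choosing $p$ with $p/(p-1)\le1+\zeta$ completes the proof. ∎

## E Relation to the Four-Dimensional Problem

This appendix identifies the scalar model and is not used in the proofs above.

Consider a stationary point of the objective of [1], with $\tau_1=\tau_2=0$, unit noise variance and $\gamma=m/n$. Denote its four positive variables by $(\beta_0,q_0,\xi_0,t_0)$, and put $y_1=\beta_0/q_0$ and $y_2=\xi_0/t_0$. The constants of [1] are

$$
2c_1=\rho_1^2y_1^2y_2+\rho_*^2y_1,\qquad c_2^2=\eta\rho_1^2y_1^2\xi_0^2+\rho_*^2\beta_0^2.
$$

Their vector $\hat\theta_3$ has the law of $\Theta$ with $(a,b)=(c_2^2/\gamma,\,2c_1/\gamma)$. We check that this pair solves (1).

The first two terms of their objective are the expected Moreau envelope and $-c_2^2\gamma/(4c_1)$. Twice their sum has partial derivatives $q$ and $-\chi$ with respect to $2c_1$ and $c_2^2$. With $q$ and $\chi$ frozen, the point is therefore stationary for

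$$
2c_1q+y_1+\xi_0^2\Big[\frac1{y_2}-y_1-\chi\eta\rho_1^2y_1^2\Big]+\beta_0^2\Big[\frac1{y_1}+\frac{y_2-1/y_1}\eta-1-\chi\rho_*^2\Big].
$$

Stationarity in $\xi_0^2$ and $\beta_0^2$ makes both brackets vanish. Eliminating $y_2$ gives

$$
\frac1{y_1}=1+\chi\rho_*^2+\frac{\chi\rho_1^2}{1+\chi\eta\rho_1^2y_1}.
$$

This is the Marchenko–Pastur equation, whose positive solution is $y_1=\int(1+\chi\kappa)^{-1}d\pi$. It follows that

$$2c_1=\frac{1-y_1}\chi=\int\frac{\kappa}{1+\chi\kappa}\,d\pi,$$

which is the second equation of (1).

Now vary $\chi$, and move $(y_1,y_2)$ so that both brackets remain zero. The frozen objective then equals $\int(1+q\kappa)(1+\chi\kappa)^{-1}d\pi$. By stationarity in $(y_1,y_2)$, its derivative equals the partial derivative in $\chi$, which is $-c_2^2$. This is the first equation of (1).
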